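\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{remark}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\BSR}{BSR}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Maximum SOS Rank of $m\times 4$ Biquadratic Forms via Morse Theory}
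\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SOS rank of a biquadratic form is the least number of squares of bilinear forms that add up to it, and $\BSR(m,n)$ is the largest SOS rank of an $m\times n$ biquadratic sum of squares. Formulas for all $m$ are known when $n=2$ and $n=3$. For $n=4$ and $m\ge2$, Xu and Qi recently proved the lower bound $\lfloor(8m+1)/3\rfloor$ and an upper bound that is larger by $O(\log\log m)$, and they closed the gap for finitely many $m$. We close it for all $m$, and obtain
\[
\BSR(m,4)=\left\lfloor\frac{8m+1}{3}\right\rfloor\qquad(m\ge2).
\]
Our contribution is the upper bound for $m=4$ and all $m\ge6$. The lower bound and the cases $m=2,3,5$ are quoted from Xu and Qi. The proof moves a given form to the boundary of the SOS cone in a nine-parameter family of directions. A characteristic class argument shows that the short decompositions of the resulting forms carry a nonzero rational cohomology class of degree nine. Stratified Morse theory shows that this class would vanish if the given form had no short decomposition.
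\end{abstract}

\section{Introduction}

An $m\times n$ biquadratic form is a real polynomial
\[
P(\mathbf{x},\mathbf{y})=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}\,x_ix_ky_jy_l .
\]
If $P$ is a sum of squares (SOS) of bilinear forms, the least possible number of squares is its \emph{SOS rank} $\sos(P)$. The basic extremal problem is to compute
\[
\BSR(m,n)=\max\{\sos(P): P\text{ is an SOS $m\times n$ biquadratic form}\}.
\]
This is the Pythagoras number of the Segre variety $\mathbb{P}^{m-1}\times\mathbb{P}^{n-1}$ \cite{BSSV22}. For $m\ge2$ it is known that $\BSR(m,2)=m+1$ \cite{BPSV19} and $\BSR(m,3)=2m$ \cite{BDZ26}. Beyond these two families, finitely many values have been determined, such as $\BSR(5,5)=17$ \cite{XQ26b}.

The four-column problem was first approached from below. The orthogonality method of \cite{XCQ26} reads off, from the coefficients of a sparse form, all inner products among the coefficient vectors of any decomposition. It leads to Zarankiewicz-type lower bounds \cite{CQX26,QCX26,LQ26}, and Chen \cite{Chen26} used it with a degenerate $2$-edge to show that $\BSR(5,4)\ge12$. A form analysed in this way has a unique Gram matrix and lies on the boundary of the SOS cone. An $m\times4$ form in the interior has a $3m(m-1)$-dimensional set of Gram matrices, and an upper bound has to locate one of small rank among them.

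The strongest results so far are due to Xu and Qi. Throughout the paper we write
\[
p(m)=\left\lfloor\frac{8m+1}{3}\right\rfloor .
\]

\begin{Thm}[{\cite[Theorems 1.1--1.3]{XQ26a}}]\label{thm:XQ}
For every $m\ge2$,
\[
p(m)\le \BSR(m,4)\le \frac{8m+\log_2\log_2m+5/2}{3},
\]
and $p(m)$ is the largest SOS rank of an $m\times 4$ form with a unique Gram matrix. Moreover, $\BSR(m,4)=p(m)$ for $m=2,3,5,6,9,12,15$ and for $m=3j+1$ with $1\le j\le17$.
\end{Thm}

This leaves open whether some form needs more squares than every form with a unique Gram matrix. We prove that with four columns and at least two rows this never happens.

\begin{Thm}\label{thm:main}
For every $m\ge2$ we have $\BSR(m,4)=p(m)$.
\end{Thm}

The first new values are $\BSR(8,4)=21$, $\BSR(11,4)=29$ and $\BSR(14,4)=37$. We use Theorem~\ref{thm:XQ} only for the lower bound and for $m=2,3,5$. All other upper bounds come from a single argument, with no induction on $m$.

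Suppose that a general interior form $P$ needs more than $p(m)$ squares. For each quadratic form $q(\mathbf y)$ in a nine-dimensional disk, we subtract from $P$ a product $Q(\mathbf x)q(\mathbf y)$ with $\det Q$ as large as possible, subject to the difference being SOS. We also add a variable linear cost on the Gram matrix of the difference. The space of optimal primal--dual solutions carries two cohomology classes with nonzero product, one coming from $q$ and one from the cost. We show that the first class vanishes where the Gram matrix has rank at most $p(m)$, and that the second vanishes on a closed set containing all other solutions. This is a contradiction.

Several ingredients come from earlier work. Lemma~\ref{lem:K}(i)--(iii) restates the exterior product test of \cite[Section~3]{XQ26a}, which explains the slope $8/3$. Cup products on a space of optimal solutions were used in \cite[Sections~6--8]{XQ26a} to treat five rows, with a different family of problems. The use of syzygies as second-order directions follows \cite{LYP23,BDZ26}. The new steps are the family of subtractions, the Morse index bound in Proposition~\ref{prop:morse}, and the vanishing result in Proposition~\ref{prop:dual}.

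Section~2 contains the linear algebra, and Section~3 constructs the family. Sections~4 and~5 prove the two vanishing statements and are independent of each other. Section~6 proves Theorem~\ref{thm:main} and ends with some remarks.

\section{Gram Matrices and a Quaternionic Identity}

Let $m\ge2$. We identify $V=\R^m\otimes\R^4$ with the space of bilinear forms and with the space of $m\times4$ matrices. The columns of $a\in V$ are $a_1,\dots,a_4$. A \emph{product vector} is a nonzero tensor $\xi\otimes\eta$, and the line it spans is a \emph{product line}. All norms are Euclidean, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

A symmetric operator $Z$ on $V$ is a $4\times4$ array of $m\times m$ blocks $Z_{jl}$. The space of these operators is the orthogonal sum of
\[
\cH=\Sym^2\R^m\otimes\Sym^2\R^4\qquad\text{and}\qquad \cI=\Lambda^2\R^m\otimes\Lambda^2\R^4 ,
\]
which consist of the operators with symmetric and with skew-symmetric blocks. Let $\mu$ and $\sigma$ be the projections onto $\cH$ and $\cI$, and put $d=\dim\cI$. We identify a biquadratic form with the element $P\in\cH$ for which $P(\mathbf x,\mathbf y)=\ip{\mathbf x\otimes\mathbf y}{P(\mathbf x\otimes\mathbf y)}$. A \emph{Gram matrix} of $P$ is an operator $G\succeq0$ with $\mu(G)=P$, and $\sos(P)$ is the least rank of a Gram matrix. Since $\tr G=\tr P$, the sums of at most $r$ squares form a closed set.

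For $q\in\Sym^2\R^4$ put $Z[q]=\sum_{j,l}q_{jl}Z_{jl}$, so that $\ip{Z}{Q\otimes q}=\ip{Z[q]}{Q}$. If $Z\succeq0$ and $q\succeq0$, then $Z[q]\succeq0$.

Regard $\R^4$ as the quaternions. Let $L_1,L_2,L_3$ and $R_1,R_2,R_3$ be left and right multiplication by the three imaginary units, acting on the second factor of $V$. These six matrices form a basis of $\Lambda^2\R^4$. For a suitable orientation, the Hodge star $*$ fixes the $R_k$ and negates the $L_k$. The map $M\mapsto\frac14(M+\sum_kL_kML_k^T)$ is the orthogonal projection of the $4\times4$ matrices onto the span of $I,R_1,R_2,R_3$, and likewise with $L$ and $R$ exchanged. Hence every symmetric operator $S$ on $V$ satisfies
\begin{equation}\label{eq:rho}
\rho(S):=\frac14\sum_{k=1}^3\bigl(L_kSL_k^T-R_kSR_k^T\bigr)=(1\otimes *)\,\sigma(S)\in\cI .
\end{equation}
In particular, $\rho(S)=0$ if and only if $S\in\cH$.

\begin{Def}
For $Z\succeq0$ and a unit vector $\eta\in\R^4$, put
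\[
K(Z)=\{a\in V: ZL_ka=0\text{ for }k=1,2,3\},\qquad A_\eta(Z)=\ker Z[I-\eta\eta^T].
\]
We call $Z$ \emph{normalized} if $Z\succeq0$ and $Z[I]=I_m$. A subspace of $V$ is \emph{balanced} if the $4\times4$ matrix $a^Tb$ is symmetric for all $a,b$ in the subspace.
\end{Def}

\begin{Lem}\label{lem:K}
Let $Z\succeq0$.
\begin{itemize}
\item[(i)] $\dim K(Z)\ge4m-3\rank Z$.
\item[(ii)] For a unit vector $\eta$, the conditions $\xi\otimes\eta\in K(Z)$, $Z(\xi\otimes\eta^\perp)=0$ and $\xi\in A_\eta(Z)$ are equivalent.
\item[(iii)] If $S\succeq0$ has range in $K(Z)$, then $\ip{\sigma(Z)}{\rho(S)}\le0$.
\item[(iv)] If $Z$ is normalized and $\sigma(Z)=0$, then $K(Z)$ is balanced.
\end{itemize}
\end{Lem}

\begin{proof}
Part (i) counts equations, and (ii) holds because the $L_k\eta$ form an orthonormal basis of $\eta^\perp$. In (iii), identity \eqref{eq:rho} gives
\[
\ip{\sigma(Z)}{\rho(S)}=\ip{Z}{\rho(S)}=-\tfrac14\sum_k\ip{Z}{R_kSR_k^T}\le0 .
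\]

For (iv), apply this formula to the projection onto a vector $a\in K(Z)$. It shows that $ZR_ka=0$ for all $k$. As the $L_k$ and $R_k$ span $\Lambda^2\R^4$, we get $Z(a_i\otimes e_k)=Z(a_k\otimes e_i)$. So for $a,b\in K(Z)$ the numbers $T_{ijkl}=a_i^TZ_{kl}b_j$ are invariant under the transpositions $(i\,k)$, $(j\,l)$ and $(k\,l)$, and hence under all permutations. Therefore $a_i^Tb_j=\sum_kT_{ijkk}$ is symmetric in $i$ and $j$.
\end{proof}

The second part of the next lemma is the simultaneous singular value decomposition of Eckart and Young \cite{EY39}.

\begin{Lem}\label{lem:bal}
Let $K\subset V$ be balanced.
\begin{itemize}
\item[(i)] If $\xi\otimes\eta$ and $\xi'\otimes\eta'$ lie in $K$ and $\eta,\eta'$ are independent, then $\xi\perp\xi'$.
\item[(ii)] If $S\succeq0$ has range in $K$ and $\rho(S)=0$, then the range of $S$ has a basis of unit product vectors $\xi_i\otimes\eta_i$ with orthonormal $\xi_i$.
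\end{itemize}
\end{Lem}

\begin{proof}
In (i), the matrix $\ip{\xi}{\xi'}\,\eta\eta'^T$ is symmetric, so $\ip{\xi}{\xi'}=0$.

In (ii), write $S=TT^T$, where $T$ has row blocks $T_1,\dots,T_4$. Then $T_jT_l^T=T_lT_j^T$ because $S\in\cH$, and $T_j^TT_l=T_l^TT_j$ because $K$ is balanced. So the four symmetric matrices $\left(\begin{smallmatrix}0&T_j\\T_j^T&0\end{smallmatrix}\right)$ commute. A common eigenvector $(\xi,u)$ with eigenvalues $\eta_1,\dots,\eta_4$ satisfies $Tu=\xi\otimes\eta$, and the vectors $u$ that occur span the domain of $T$. Thus the range of $S$ is spanned by product vectors. Group them by the line $\R\eta$, orthonormalize each group, and use (i).
\end{proof}

\section{A Nine-Parameter Family of Subtractions}

Let
\[
D=\{q\in\Sym^2\R^4:\ |q|=1,\ \tr q\ge0\},\qquad B=\{c\in\cI:\ |c|\le1\}.
\]
These are closed disks of dimensions $9$ and $d$.

\begin{Def}
Let $P$ have a positive definite Gram matrix. Define $\cM(P)$ as the set of quadruples $(q,G,Q,Z)$ with $q\in D$, $G\succeq0$, $Q\succ0$, $Z\succeq0$ and
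\[
\mu(G)+Q\otimes q=P,\qquad ZG=0,\qquad Z[q]=Q^{-1},\qquad \sigma(Z)\in B .
\]
\end{Def}

Since $I-q\succeq0$ for $q\in D$, we have $Z[I]\succ0$ on $\cM(P)$.

\begin{Lem}\label{lem:family}
The set $\cM(P)$ is compact, and the map $(q,\sigma(Z)):\cM(P)\to D\times B$ has nonempty convex fibres.
\end{Lem}

\begin{proof}
The fibre over $(q,c)$ is described by the optimality conditions of the concave program
\[
\text{maximize }\ \log\det Q-\ip{c}{G}\quad\text{subject to}\quad G\succeq0,\quad Q\succ0,\quad \mu(G)+Q\otimes q=P .
\]
Every $q\in D$ has an eigenvalue of at least $1/4$, and $Q(\mathbf x)q(\mathbf y)\le P(\mathbf x,\mathbf y)$ at feasible points. Hence $Q$, and then $G$, are bounded uniformly in $q$. Let $G_0\succ0$ be a Gram matrix of $P$, and choose $\tau>0$ such that $G_q=G_0-\tau I\otimes q\succeq\tau I$ for all $q\in D$. Then $(G_q,\tau I)$ is strictly feasible. By convex duality, the fibre is the product of the primal and dual optimal sets, which are nonempty and convex. On $\cM(P)$ we have
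\[
\tau\tr Z\le\ip{Z}{G_q-G}=m-\tau\tr Q^{-1}+\ip{\sigma(Z)}{G_q-G}.
\]
This bounds $Z$ and $Q^{-1}$, and compactness follows.
\end{proof}

We need to limit how many product vectors of $K(Z)$ can share their second factor.

\begin{Def}
Let $Z\in\cH$ satisfy $Z\succeq0$ and $Z[I]\succ0$. We call $Z$ \emph{mild} if $\dim A_\eta(Z)\le2$ for all unit vectors $\eta$, with equality for at most one line $\R\eta$.
\end{Def}

Mildness is preserved by the congruences $Z\mapsto(T\otimes I)Z(T\otimes I)^T$ with $T\in\mathrm{GL}_m(\R)$. We say that a statement holds for \emph{general} $P$ if it holds outside a nowhere dense semialgebraic subset of $\cH$.

\begin{Lem}\label{lem:mild}
For general $P$, the operator $Z$ is mild at every point of $\cM(P)$ with $\sigma(Z)=0$.
\end{Lem}

\begin{proof}
Failure of mildness is witnessed either by one three-dimensional subspace $A\subset A_\eta(Z)$, or by two planes $A\subset A_\eta(Z)$ and $A'\subset A_{\eta'}(Z)$ with $\eta,\eta'$ independent. Put
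\[
F(Z)=\{Z'\in\cH:\ \ip{a}{Z'b}=0\text{ for all }a,b\in\ker Z\}.
\]
Partition the non-mild operators into finitely many semialgebraic manifolds $\mathcal Y$ on which $\rank Z$ and $\dim F(Z)$ are constant and a witness depends smoothly on $Z$ \cite{BCR98}. Since the rank is constant, $T_Z\mathcal Y\subset F(Z)$. We claim that this inclusion has codimension at least $12$.

After a fixed congruence, we may assume that the point $Z$ under consideration is normalized. The blocks of $Z$ are symmetric, so Lemma~\ref{lem:K}(ii) and $Z[I]=I_m$ give $Z_{jl}\xi=\eta_j\eta_l\xi$ for $\xi\in A$. Thus $Z$ is the identity on $A\otimes\eta$. Let $\phi_A(Z')$ record the traceless parts of the symmetric forms
\[
(\xi,\xi')\longmapsto\ip{\xi'\otimes\eta}{Z'(\xi\otimes u)}\quad\text{on }A,\qquad u\in\eta^\perp .
\]
Differentiating $Z(\xi\otimes u)=0$ along a curve in $\mathcal Y$ gives
\[
\ip{\xi'\otimes\eta}{\dot Z(\xi\otimes u)}=-\ip{\xi'\otimes\eta}{\dot\xi\otimes u+\xi\otimes\dot u}=\ip{\xi'}{\xi}\ip{\dot\eta}{u}.
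\]
So $\phi_A$ vanishes on $T_Z\mathcal Y$. On the other hand, $A\otimes\eta$ is orthogonal to $\ker Z$. Hence $F(Z)$ contains $W\otimes(\eta u^T+u\eta^T)$ for all $W\in\Sym^2A$ and $u\perp\eta$. If $\dim A=3$, it follows that $\phi_A$ has rank $15$ on $F(Z)$. In the case of two planes we have $A\perp A'$ by Lemmas~\ref{lem:K}(iv) and~\ref{lem:bal}(i), and $(\phi_A,\phi_{A'})$ has rank $6+6$. This proves the claim.

If $(q,G,Q,Z)\in\cM(P)$ and $Z\in\mathcal Y$, then $P-Z[q]^{-1}\otimes q=\mu(G)$ is orthogonal to $F(Z)$. The forms $P$ for which this happens make up a semialgebraic set of dimension at most
\[
9+\dim\mathcal Y+\dim\cH-\dim F(Z)\le\dim\cH-3 .\qedhere
\]
\end{proof}

\section{Gram Matrices of Small Rank}

From now on, cohomology is sheaf cohomology with rational coefficients. For semialgebraic pairs it agrees with singular cohomology. The first lemma is a standard count of multiple eigenvalues, in the spirit of \cite{FL76}.

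\begin{Lem}\label{lem:link}
Let $k\ge1$ and $j\ge0$, and let $\Omega(k,j)$ be the set of positive semidefinite $k\times k$ matrices of trace one and rank at most $j$. Then $\widetilde H^{i-1}(\Omega(k,j))=0$ for $i<j(j+3)/2$.
\end{Lem}

\begin{proof}
There is nothing to prove for $j=0$, and the set is convex for $j\ge k$. Otherwise it lies in the boundary sphere $S^{n-1}$ of the convex body $\Omega(k,k)$. Its complement in this sphere is $\{\lambda_{j+1}>0=\lambda_k\}$. Lowering the first $j$ eigenvalues to $\lambda_{j+1}$ and rescaling deforms the complement onto $\{\lambda_1=\lambda_{j+1},\ \lambda_k=0\}$. This set has dimension $n-1-j(j+3)/2$, where dimension $-1$ means that it is empty. Alexander duality gives the assertion.
\end{proof}

Given $P\in\cH$ and an integer $r\le 4m$, put
\[
Y=\{(G,Q,q):\ G\succeq0,\ \rank G\le r,\ Q\succeq0,\ \tr Q=1,\ q\in\Sym^2\R^4,\ \mu(G)+Q\otimes q=P\}
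\]
and $Y_0=Y\cap\{\tr q\le0\}$. If $P$ is not a sum of $r$ squares, then $q\ne0$ on $Y$, and we obtain a map of pairs
\begin{equation}\label{eq:qmap}
q:(Y,Y_0)\longrightarrow\bigl(\Sym^2\R^4\setminus\{0\},\ \Sym^2\R^4\setminus\R_{\ge0}I\bigr).
\end{equation}
The inclusion of $(D,\partial D)$ into the pair on the right induces an isomorphism in cohomology.

\begin{Prop}\label{prop:morse}
Assume that $4r\ge10m+3$. If $P$ is general and is not a sum of $r$ squares, then \eqref{eq:qmap} induces the zero map on $H^9$.
\end{Prop}

\begin{proof}
\textbf{A Morse function.}
Stratify the set of all triples $(G,Q,q)$ as above, without the equation $\mu(G)+Q\otimes q=P$, by the ranks of $G$ and $Q$. This is a Whitney stratification, and we call its strata the ambient strata. A general $P$ is a regular value of $\mu(G)+Q\otimes q$ on each of them. So $Y$ inherits a Whitney stratification.

On $Y$ the eigenvalues of $q$ are bounded above, and $\tr G=\tr P-\tr q$. Hence $\tr q$ is bounded above and $|G|+|q|=O(1+|\tr q|)$. Let $\varphi=\tr q+\ell$, where $\ell$ is a small generic linear function of $(G,Q,q)$. Then $\varphi$ is proper, bounded above, and a stratified Morse function on $Y$ \cite[Part~I, Chapter~2]{GM88}. The part of $Y$ where $q\in\R_{\ge0}I$ is compact, and $\tr q>0$ there. So for small $\ell$ there is a regular value $\varphi_0$ with
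\[
Y_0\subset\{\varphi\le\varphi_0\}\subset\{q\notin\R_{\ge0}I\}.
\]
It therefore suffices to show that $H^9(Y,\{\varphi\le\varphi_0\})=0$.

We use two theorems of Goresky and MacPherson \cite[Part~I, Chapters~3 and~7]{GM88}. The Morse data at a critical point are the product of the tangential and the normal Morse data, and the normal data depend only on the differential of the function at the point. We shall show that the Morse data have no cohomology in degrees below $10$.

Fix a critical point $(G,Q,q)$, and write $\rank G=r-j$. There is a multiplier $H\in\cH$ such that the Lagrangian
\[
\mathcal L=\varphi+\ip{H}{\mu(G)+Q\otimes q-P}
\]
is stationary along the ambient stratum. Its gradient with respect to $G$ is an operator $Z=H+O(|\ell|)$ with $ZG=0$. Stationarity in $q$ says that $\ip{H}{Q\otimes q'}=-\tr q'+O(|\ell|\,|q'|)$ for all $q'$. The implied constants do not depend on the critical point. Hence, for small $\ell$,
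\begin{equation}\label{eq:neg}
\ip{Z}{\Theta}<0\quad\text{whenever }\Theta\succeq0,\ \Theta\neq0\text{ and }\mu(\Theta)=Q\otimes q'\text{ for some }q' .
\end{equation}
Indeed, for such $\Theta$ we have $q'\succeq0$ and $\tr q'=\tr\Theta$. Taking $\Theta=Q\otimes I$ shows that $Z$ has a negative eigenvalue.

\textbf{The tangential index.}
Let $\iota$ be the number of negative eigenvalues of the Hessian of $\varphi$ on the stratum of $Y$. We claim that
\begin{equation}\label{eq:index}
\iota\ge4(r-j)-10m+10 .
\end{equation}
Choose real $n\times n$ matrices $E_1,\dots,E_m$ with $E_k^TE_l+E_l^TE_k=2\delta_{kl}I$. Such Hurwitz--Radon matrices exist for $n=2^m$. The matrix $E(\mathbf x)=\sum_k(Q^{1/2}\mathbf x)_kE_k$ satisfies $E(\mathbf x)^TE(\mathbf x)=E(\mathbf x)E(\mathbf x)^T=Q(\mathbf x)I$.

Write $G=\sum_{i=1}^{r-j}g_i\otimes g_i$ with independent bilinear forms $g_i$, and consider the linear equation
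\begin{equation}\label{eq:syz}
2\sum_ig_i(\mathbf x,\mathbf y)\,z_i(\mathbf y)+E(\mathbf x)\,b(\mathbf y)=0 .
\end{equation}
The unknowns are $\R^n$-valued linear forms $z_i$ and an $\R^n$-valued quadratic form $b$. There are $10mn$ scalar equations, so the solution space has dimension at least $n(4(r-j)+10-10m)$. In a nonzero solution, some $z_i$ is nonzero.

For $1\le\nu\le n$, let $h_i^\nu$ be the $\nu$-th component of $E(\mathbf x)^Tz_i(\mathbf y)$. It is a bilinear form. Multiplying \eqref{eq:syz} by $E(\mathbf x)^T$ gives $2\sum_ig_ih_i^\nu+Qb_\nu=0$. Hence the curve
\[
\tau\longmapsto\Bigl(\sum_i(g_i+\tau h_i^\nu)\otimes(g_i+\tau h_i^\nu),\ Q,\ q+\tau b_\nu\Bigr)
\]
in the ambient stratum is tangent to $Y$ at $\tau=0$. The Hessian of $\varphi$ on its velocity is the second derivative of $\mathcal L$ along the curve, which equals $2\sum_i\ip{h_i^\nu}{Zh_i^\nu}$. The sum of these $n$ values is $2\ip{Z}{\Theta}$, where
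\[
\Theta=\sum_{i,\nu}h_i^\nu\otimes h_i^\nu,\qquad \mu(\Theta)=Q(\mathbf x)\sum_i|z_i(\mathbf y)|^2 .
\]
By \eqref{eq:neg}, this sum is negative for every nonzero solution of \eqref{eq:syz}. But the Hessian is nonnegative on a subspace of codimension $\iota$, and requiring all $n$ velocities to lie in that subspace imposes at most $n\iota$ linear conditions. These conditions must therefore force the solution to be zero, which proves \eqref{eq:index}.

\textbf{The normal data.}
Take the Schur complements of $G$ and $Q$ as coordinates transverse to the ambient stratum. By the implicit function theorem, a normal slice of $Y$ is the cone of pairs $(G',Q')$, where $G'\succeq0$ acts on $\ker G$ and has rank at most $j$, and $Q'\succeq0$ acts on $\ker Q$. The differential of $\varphi$ on this cone is that of $\mathcal L$, namely $\ip{Z}{G'}+\ip{\Lambda}{Q'}$ for some symmetric $\Lambda$. The cohomology of the normal data in degree $i$ is $\widetilde H^{i-1}$ of the part of the cone where this linear function is negative.

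Scaling the nonnegative eigenspaces of $Z$ and $\Lambda$ to zero deforms that part onto the set of nonzero pairs supported on the negative eigenspaces. If $\Lambda$ has a negative eigenvalue, this set is contractible. Otherwise it is homotopy equivalent to $\Omega(k,j)$, where $k\ge1$ is the number of negative eigenvalues of $Z$. By Lemma~\ref{lem:link} and \eqref{eq:index}, the Morse data have no cohomology in degrees below
\[
4(r-j)-10m+10+\frac{j(j+3)}2\ \ge\ 13+\frac{j(j-5)}2\ \ge\ 10 .\qedhere
\]
\end{proof}

\section{Dual Matrices of Small Rank}

This section proves the following statement.

\begin{Prop}\label{prop:dual}
Let $\cC$ be a compact semialgebraic set of normalized operators. Assume that $\dim K(Z)\ge2$ for all $Z\in\cC$, and that every element of $\cC\cap\cH$ is mild. Then for every $\varepsilon>0$ the map
\[
\sigma^*:H^d(\cI,\cI\setminus\{0\})\longrightarrow H^d\bigl(\cC,\ \cC\cap\{|\sigma(Z)|\ge\varepsilon\}\bigr)
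\]
is zero.
\end{Prop}

It would suffice to choose, continuously in $Z$, a nonzero $w\in\cI$ with $\ip{\sigma(Z)}{w}\le0$. Lemma~\ref{lem:K}(iii) supplies the candidates $w=\rho(S)$, but there are two obstacles. If $K(Z)$ is spanned by product vectors, a nonzero $\rho(S)$ depends on a choice of signs, and we shall average over all choices. If $K(Z)=A\otimes\eta$ for a plane $A$, every $\rho(S)$ vanishes, and we shall pass over these planes by a dimension count. We prepare one tool for each obstacle.

\subsection{Rational sections}

Let $X$ be a locally closed subset of a Euclidean space. A \emph{family} over $X$ is an open subset $\cO$ of a real vector bundle over $X$, say of rank $n$. Let $\pi:\cO\to X$ be the projection and $\mathrm{or}$ the rational orientation sheaf of the bundle. The complex of fibrewise chains is $C(\cO)=R\pi_!(\pi^*\mathrm{or})[n]$. Its stalk at $x$ has cohomology $H_i(\cO_x)$ in degree $-i$, and it has an augmentation $C(\cO)\to\Q_X$; see \cite[Chapters~II and~III]{KS90}.

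A \emph{rational section} of $\cO$ is an element of $H^0(X,C(\cO))$ with augmentation $1$. An average of finitely many continuous sections is an example. Rational sections can be pulled back along continuous maps of the base, and sections of two families have a product in the fibre product. They can also be pushed forward along continuous fibre-preserving maps, and fibrewise homotopic maps give the same result.

\begin{Lem}\label{lem:sec}
Rational sections have the following properties.
\begin{itemize}
\item[(i)] Rational sections over two open sets that agree on the intersection come from a rational section over the union.
\item[(ii)] If the fibres of $\cO$ are nonempty and convex outside a closed set $X_0$, then restriction to $X_0$ is a bijection on rational sections.
\item[(iii)] Let $\Gamma$ be a vector bundle of rank $n\ge1$ over a manifold $X$, and let $\Delta\subset X$ be a closed submanifold of codimension greater than $n$. Every rational section of $\Gamma\setminus0$ over $X\setminus\Delta$ extends to $X$.
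\item[(iv)] Let $X$ be compact, let $f:X\to\R^d$ be continuous, and let $\varepsilon>0$. If the family $\cA=\{(x,w):\ip{f(x)}{w}<\varepsilon|w|\}$ has a rational section, then the map $f^*:H^d(\R^d,\R^d\setminus\{0\})\to H^d(X,\{|f|\ge\varepsilon\})$ is zero.
\end{itemize}
\end{Lem}

\begin{proof}
Part (i) is the Mayer--Vietoris sequence. In (ii) the augmentation is an isomorphism outside $X_0$. This gives an exact sequence
\[
0\to H^0(X,C(\cO))\to H^0(X_0,C(\cO))\oplus H^0(X)\to H^0(X_0),
\]
and the assertion follows.

In (iii) the obstruction lies in the local cohomology group $H^1_\Delta(X,C(\Gamma\setminus0))$. This group sits in an exact sequence between $H^n_\Delta(X,\mathrm{or})$ and $H^1_\Delta(X,\Q)$. Both vanish by the Thom isomorphism.

In (iv) the section is a class in $H^d_c(\cA)$. It comes from a class on $X\times\R^d$ supported in a compact subset of $\cA$. When the support is enlarged to the product of $X$ with a large ball, this class becomes the pullback of the generator on $\R^d$. Pull it back by $x\mapsto(x,\tau f(x))$ with $\tau\ge0$. All these maps send $\{|f|\ge\varepsilon\}$ outside $\cA$, so they give the same relative class. For $\tau=0$ this class is zero, and for large $\tau$ it is the image of the generator under $f^*$.
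\end{proof}

\begin{Lem}\label{lem:marks}
Suppose that at each $x\in X$ a possibly empty set of pairwise orthogonal lines in $V$ is marked, and that the pairs $(x,\text{marked line})$ form a closed set. Then
\[
\cO=\{(x,v)\in X\times V:\ v\text{ is orthogonal to no line marked at }x\}
\]
is a family. It has a unique rational section whose value in each $H_0(\cO_x)$ is the average of the components of $\cO_x$. We call it the \emph{uniform section}.
\end{Lem}

\begin{proof}
The set $\cO$ is open because the space of lines is compact. Each fibre is a disjoint union of convex chambers, one for each choice of signs on the marked lines. So $C(\cO)$ is a sheaf with stalks $H_0(\cO_x)$, and a section is determined by its values.

Fix $x_0$ and choose one vector in each chamber of $\cO_{x_0}$. For $x$ near $x_0$, each line marked at $x$ is close to a line marked at $x_0$. By orthogonality, distinct lines are close to distinct lines. Hence the chosen vectors lie in $\cO_x$ and are equally distributed among its chambers. Their average is a local section with the required values.
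\end{proof}

For $S\succeq0$ and $v\in V$, put
\[
S_v=S-\frac{Sv\otimes Sv}{1+\ip{v}{Sv}} .
\]
This operator is positive semidefinite, has the same range as $S$, and depends only on the projection of $v$ to that range. Eigenvalue interlacing and a direct computation give, for $M>0$,
\begin{equation}\label{eq:cut}
\lambda_i(S_v)\ge\lambda_{i+1}(S),\qquad \ip{v}{S_{Mv}\,v}\le M^{-2}.
\end{equation}

\subsection{Planes of product vectors}

We use the same letter $\Pi$ for a two-dimensional subspace of $V$ and for the orthogonal projection onto it. In the Grassmannian of these planes, let $\Delta$ be the set of planes $A\otimes\eta$, where $A\subset\R^m$ is a plane and $\eta$ is a unit vector. It is a compact submanifold of dimension $2m-1$ and codimension $6m-3$.

A tubular neighbourhood of $\Delta$ is described as follows. Given $A\otimes\eta$, take an orthonormal basis $e_1=\eta,e_2,e_3,e_4$ of $\R^4$, and let $N_1:A\to\R^m$ be the inclusion. A normal vector is a triple $N=(N_2,N_3,N_4)$ of maps $A\to\R^m$ with $\tr(N_1^TN_l)=0$. It corresponds to the plane
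\[
\Pi=\Bigl\{\sum_{l=1}^4N_l\xi\otimes e_l:\ \xi\in A\Bigr\}.
\]
Fix a small tube $\cT=\{|N|<\delta_0\}$. Whenever we write $|N|$ for a plane, the plane is understood to lie in $\cT$. Over $\cT$ we have the subbundles
\[
\Gamma_0=\Lambda^2A\otimes\Lambda^2\R^4,\qquad \Gamma=\Gamma_0\oplus\bigl((A\wedge A^\perp)\otimes\Lambda^2\eta^\perp\bigr)
\]
of the trivial bundle with fibre $\cI$. The rank of $\Gamma$ is $6m-6$, which is smaller than the codimension of $\Delta$. Let $\sigma_0(Z)$ be the orthogonal projection of $\sigma(Z)$ onto $\Gamma_0$, and put
\[
u(Z,\Pi,v)=\rho(\Pi_v)-\sigma_0(Z).
\]

\begin{Lem}\label{lem:tube}
For small $\delta_0$ there is a constant $C_0$ such that the following hold for all $\Pi\in\cT$, all normalized $Z$ with $\Pi\subset K(Z)$, and all $v\in V$. Write $u=u(Z,\Pi,v)$.
\begin{itemize}
\item[(i)] If $\Pi\in\Delta$, then $\sigma(Z)\perp\Gamma$.
\item[(ii)] $\dist(u,\Gamma)\le C_0|N|\,|u|$.
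\item[(iii)] If $u=0$, then $\Pi$ is balanced. If in addition $\Pi\notin\Delta$, then $v$ is orthogonal to a product line in $\Pi$.
\end{itemize}
Moreover, there is a continuous map $\Pi\mapsto Z_\Pi$ on $\cT$ such that $Z_\Pi$ is normalized and $\Pi\subset K(Z_\Pi)$.
\end{Lem}

\begin{proof}
(i) The operator $Z$ vanishes on $A\otimes\eta^\perp$. Its pairing with $(\xi\wedge\xi')\otimes(y\wedge y')$ is proportional to
\[
\ip{\xi\otimes y}{Z(\xi'\otimes y')}-\ip{\xi\otimes y'}{Z(\xi'\otimes y)} .
\]
Both terms vanish if $\xi\in A$ and $y,y'\perp\eta$, and also if $\xi,\xi'\in A$ and $y'\perp\eta$. These tensors span $\Gamma$.

(ii) There is a positive definite $T$ on $A$ such that the blocks of $2\sigma(\Pi_v)$ are
\[
W_{jl}=N_jTN_l^T-N_lTN_j^T .
\]
Let $N''$ be the component of $N$ with values in $A^\perp$. The blocks $W_{1l}$ lie in $A\wedge\R^m$, and their components in $A\wedge A^\perp$ have total norm comparable to $|N''T|$. For $j,l\ge2$, the component of $W_{jl}$ orthogonal to $\Lambda^2A$ is $O(|N|\,|N''T|)$. The Hodge star exchanges $\eta\wedge\eta^\perp$ and $\Lambda^2\eta^\perp$, and $\sigma_0(Z)$ lies in $\Gamma_0$. By \eqref{eq:rho} we get
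\begin{equation}\label{eq:tubeest}
|N''T|=O(|u|),\qquad \dist(u,\Gamma)=O(|N|\,|N''T|).
\end{equation}

(iii) Pair the equation $u=0$ with $\sigma(Z)$. Lemma~\ref{lem:K}(iii) gives $\sigma_0(Z)=0$, and so $\rho(\Pi_v)=0$. By \eqref{eq:tubeest} we have $N''=0$, that is, $\Pi\subset A\otimes\R^4$. The compression of $Z$ to $A\otimes\R^4$ is normalized, and it has symmetric blocks because $\sigma_0(Z)=0$. Lemma~\ref{lem:K}(iv), with $A$ in place of $\R^m$, shows that $\Pi$ is balanced.

By Lemma~\ref{lem:bal}(ii), $\Pi$ has an orthonormal basis $a,a'$ of product vectors. Thus $\rho(\Pi)=0$, and hence $\rho(\Pi v\otimes\Pi v)=0$. So $\Pi v$ is zero or a product vector. If $\Pi\notin\Delta$, its only product lines are $\R a$ and $\R a'$ by Lemma~\ref{lem:bal}(i), and $v$ is orthogonal to one of them.

For the last assertion, let $J\xi$ be the projection of $\xi\otimes\eta$ onto $(L_1\Pi+L_2\Pi+L_3\Pi)^\perp$, for $\xi\in\R^m$. This subspace has constant codimension $6$ near $\Delta$. The linear map $T\mapsto(JTJ^T)[I]$ on $\Sym^2\R^m$ is the identity when $\Pi\in\Delta$. So near $\Delta$ it takes the value $I_m$ at a unique $T$, and this $T$ is positive definite. Put $Z_\Pi=JTJ^T$.
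\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}

\textbf{Step 1: enlarging the base.}
Let $X$ be the compact set of pairs $x=(Z,S)$, where $Z\in\cC$, the operator $S\succeq0$ has range in $K(Z)$, and
\[
\lambda_1(S)=\lambda_2(S)=1,\qquad \lambda_3(S)=\lambda_4(S).
\]
The fibre of $X\to\cC$ is a point if $\dim K(Z)=2$, and a real projective plane if $\dim K(Z)=3$. If $\dim K(Z)\ge4$, it is star-shaped about the projection onto $K(Z)$. All fibres are therefore rationally acyclic. By the Vietoris--Begle theorem \cite{Spa66} and Lemma~\ref{lem:sec}(iv), it suffices to find a rational section of
\[
\cA=\{(x,w)\in X\times\cI:\ \ip{\sigma(Z)}{w}<\varepsilon|w|\}.
\]
Put $t=\lambda_3(S)$. Where $t<1$, let $\Pi$ be the eigenspace of $S$ for the eigenvalue $1$. It is a plane that depends continuously on $x$, and $S=\Pi$ when $t=0$. Let
\[
X'=X\setminus\{t=0,\ \Pi\in\Delta\}.
\]

\medskip\noindent
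\textbf{Step 2: marked lines.}
For $Z\in\cC\cap\cH$ and a unit product vector $a=\xi\otimes\eta\in K(Z)$ with $|\eta|=1$, let $g(Z,a)$ be the second smallest eigenvalue of $Z[I-\eta\eta^T]$. Consider three such vectors with orthonormal first factors. Since $Z$ is mild, $g$ cannot vanish on all three. By compactness there is $c_0>0$ such that $g\ge2c_0$ for at least one member of every such triple. Call $a$ \emph{isolated} if $g(Z,a)\ge c_0$. An isolated vector is orthogonal to all other product lines of $K(Z)$, by Lemma~\ref{lem:bal}(i).

Suppose that $K(Z)$ contains a plane $\Pi=A\otimes\eta$ of $\Delta$. Then $g=0$ on $\Pi$, and $A_\eta(Z)=A$ by mildness. Any product vector of $K(Z)$ outside $\Pi$ has first factor orthogonal to $A$, and hence has $g\ge2c_0$. By compactness we obtain the following, uniformly for $Z\in\cC\cap\cH$, planes $\Pi\subset K(Z)$ and unit product vectors $a\in K(Z)$:
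\begin{equation}\label{eq:sep}
\text{as }|N|\to0,\qquad |\Pi a|\to0\ \text{ if $a$ is isolated},\qquad |a-\Pi a|\to0\ \text{ otherwise}.
\end{equation}

We apply Lemma~\ref{lem:marks} to three markings.
\begin{itemize}
\item Over $X$, mark the isolated product lines of $K(Z)$ at the points where $\sigma(Z)=0$. This gives a family $\cO_1$.
\item Over $X'$, mark the product lines of $\Pi$ at the points where $t=0$ and $\Pi$ is balanced. They are orthogonal by Lemma~\ref{lem:bal}(i), since $\Pi\notin\Delta$. This gives a family $\cO_2$.
\item Over $X'$, mark the lines of both kinds. They are still pairwise orthogonal, and the family is $\cO=\cO_1\cap\cO_2$.
\end{itemize}
Since $X$ is compact, the uniform section of $\cO_1$ is a compactly supported class. So it comes from a rational section $\mathfrak s_1$ of an open set $\cO_1'$ whose closure in $\cO_1$ is compact. We fix $\cO_1'$ and $\mathfrak s_1$.

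\medskip\noindent
\textbf{Step 3: an estimate near $\Delta$.}
Where $0<t<1$, put $S^\perp=(S-\Pi)/t$. Its range lies in $K(Z)\cap\Pi^\perp$, and its two largest eigenvalues equal $1$. Define the bounded function
\[
u^\perp(x,v)=\rho\bigl((S^\perp)_v\bigr)-\sigma(Z).
\]
The product $tu^\perp$ extends continuously by zero to $t=0$. We claim that there are $\kappa,\delta_1,M_0>0$ such that
\begin{equation}\label{eq:far}
\dist\bigl(u^\perp(x,Mv),\Gamma\bigr)\ge\kappa\qquad\text{if }(x,v)\in\cO_1',\ \ 0<t\le\tfrac12,\ \ |N|\le\delta_1,\ \ M\ge M_0 .
\end{equation}

Otherwise we pass to a limit with $|N|\to0$ and $M\to\infty$, using \eqref{eq:cut}. We get a point $(x,v)\in\cO_1$ with $\Pi=A\otimes\eta\in\Delta$, and a nonzero $T\succeq0$ with range in $K(Z)\cap\Pi^\perp\cap v^\perp$, such that $\rho(T)-\sigma(Z)\in\Gamma$. Pairing with $\sigma(Z)$ gives $\sigma(Z)=0$, by Lemmas~\ref{lem:tube}(i) and~\ref{lem:K}(iii). So $K(Z)$ is balanced. For $b$ in the range of $T$ and $\xi\in A$, the vector $b^T\xi$ is then parallel to $\eta$. It is also orthogonal to $\eta$, because $b\perp\Pi$. Hence $b\in A^\perp\otimes\R^4$, which gives $\rho(T)\perp\Gamma$ and thus $\rho(T)=0$. By Lemma~\ref{lem:bal}(ii), the range of $T$ contains a product vector. It lies outside $\Pi$, so it is isolated, and it is orthogonal to $v$. This contradicts $(x,v)\in\cO_1$ and proves \eqref{eq:far}.

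Now choose a small $\delta>0$, and put $X''=\{t<\frac12,\ |N|<\delta\}$. The open sets $X'$ and $X''$ cover $X$. Over $X''$ we have
\begin{equation}\label{eq:adm}
tu^\perp(x,Mv)+\gamma\in\cA_x\quad\text{if }(x,v)\in\cO_1',\ \ M\ge M_0,\ \ \dist(\gamma,\Gamma)\le C_0\delta|\gamma|,\ \ (t,\gamma)\ne(0,0).
\end{equation}
Indeed, by \eqref{eq:far} the norm of this vector is at least $\kappa'(t+|\gamma|)$, where $\kappa'>0$ is the same for all small $\delta$. Its pairing with $\sigma(Z)$ is at most $\ip{\sigma(Z)}{\gamma}$. By Lemma~\ref{lem:tube}(i) and compactness, this is $o(1)|\gamma|$ as $\delta\to0$.

We take $\delta$ so small that \eqref{eq:adm} holds, $C_0\delta<1$ and $2\delta<\delta_0$. Using \eqref{eq:sep}, we impose two further conditions.
\begin{itemize}
\item[(a)] If $\sigma(Z)=0$ and $|N|\le2\delta$, every non-isolated unit product vector of $K(Z)$ is within distance $1/2$ of $\Pi$.
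\item[(b)] If $x\in X''$, $(x,v')\in\cO_1'$ and $|v''|\le1$, then $v'$ and $(I-\Pi)v'+\Pi v''$ lie in the same chamber of $(\cO_1)_x$.
\end{itemize}
Condition (b) can be met because $\cO_1'$ has compact closure in $\cO_1$. On it, $|v'|$ is bounded, and $|\ip{v'}{a}|$ is bounded away from zero for isolated unit vectors $a$.

\medskip\noindent
\textbf{Step 4: a rational section over $X'$.}
Choose a continuous $\theta:X\to[0,1]$ that equals $1$ on $X''$ and has support in $\{t<\frac34,\ |N|<2\delta\}$. Define
\[
w(x,v)=(1-\theta)\bigl(\rho(S_v)-\sigma(Z)\bigr)+\theta\bigl(tu^\perp(x,v)+u(Z,\Pi,v)\bigr).
\]
This can be written as $w=\rho(T(x,v))-(1-\theta+\theta t)\,\sigma(Z)-\theta\,\sigma_0(Z)$, where
\[
T(x,v)=(1-\theta)S_v+\theta t\,(S^\perp)_v+\theta\,\Pi_v\succeq0
\]
has range in $K(Z)$. Each of the three terms of $w$ pairs nonpositively with $\sigma(Z)$. So $w\in\cA_x$ whenever $w\ne0$. If $w=0$, then all three terms vanish. In that case $\rho(T(x,v))=0$, and $\sigma(Z)=0$ unless $t=0$ and $\theta=1$. Either way the range of $S$ is balanced, by Lemma~\ref{lem:K}(iv) or Lemma~\ref{lem:tube}(iii).

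We claim that each point of $\cO$ has a neighbourhood on which $w(x,Mv)\ne0$ for all $M$ beyond some threshold. Suppose instead that $(x_i,v_i)\to(x,v)\in\cO$, that $M_i\to\infty$, and that $w(x_i,M_iv_i)=0$. Let $T$ be a limit point of $T(x_i,M_iv_i)$. Then $\rho(T)=0$, and by \eqref{eq:cut} the range of $T$ lies in $K(Z)\cap v^\perp$. There are two cases, according to the value of $t$ at $x$.

Suppose that $t=0$. Then $\Pi$ is balanced, being a limit of balanced planes. The operator $T$ has range in $\Pi$, and it is nonzero by \eqref{eq:cut}. By Lemma~\ref{lem:bal}(ii), $v$ is orthogonal to a product line of $\Pi$. This line is marked, a contradiction.

Suppose that $t>0$. Then $\sigma(Z)=0$, and Lemma~\ref{lem:bal}(ii) gives a basis of the range of $T$ consisting of unit product vectors with orthonormal first factors. They are orthogonal to $v$, so none of them is isolated. By Step~2 there are at most two of them. If $\theta<1$, this contradicts $\lambda_3(T)\ge(1-\theta)\lambda_4(S)>0$. If $\theta=1$, the summand involving $S^\perp$ shows that the range of $T$ contains a unit vector orthogonal to $\Pi$. But by (a), every unit vector in that range is within distance $1/\sqrt2$ of $\Pi$. This proves the claim.

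A partition of unity now gives a continuous function $M\ge M_0$ on $\cO$ such that
\[
\Psi(x,v)=\bigl(x,\ w(x,M(x,v)v)\bigr)
\]
maps $\cO$ into $\cA$. Let $\mathfrak s$ be the image of the uniform section of $\cO$ under $\Psi$. It is a rational section of $\cA$ over $X'$.

\medskip\noindent
\textbf{Step 5: extension over $X''$.}
By Lemma~\ref{lem:sec}(i), it remains to extend the restriction of $\mathfrak s$ from $X'\cap X''$ to $X''$. Let $\mathfrak s_2$ be the uniform section of $\cO_2$. Over $X'\cap X''$ consider the map
\[
\cO_1'\times_X\cO_2\longrightarrow\cO,\qquad (v',v'')\longmapsto(I-\Pi)v'+\frac{\Pi v''}{1+|v''|}.
\]
By (b), no isolated vector lies in $\Pi$, and the image has the same signs as $v'$ on the isolated lines. It has the same signs as $v''$ on the marked lines of $\Pi$. Hence the map sends $\mathfrak s_1\times\mathfrak s_2$ to the uniform section of $\cO$. Its composite with $\Psi$ has the form
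\[
(v',v'')\longmapsto tu^\perp(x,M'v')+u(Z,\Pi,M''v''),
\]
where $M'\ge M_0$ and $M''>0$ are continuous functions.

Deform $M'$ linearly to $M_0$ and $M''$ to $1$. Then deform $u$ linearly to its orthogonal projection $u_\Gamma$ onto $\Gamma$. These homotopies stay in $\cA$, by \eqref{eq:adm} and Lemma~\ref{lem:tube}(ii),(iii). Introduce the family
\[
\cW=\{(x,\gamma):\ x\in X'',\ \gamma\in\Gamma,\ (t,\gamma)\ne(0,0)\},
\]
and let $\mathfrak s_3$ be the image of $\mathfrak s_2$ under $v\mapsto u_\Gamma(Z,\Pi,v)$. It is a rational section of $\cW$ over $X'\cap X''$. We have shown that over $X'\cap X''$ the section $\mathfrak s$ is the image of $\mathfrak s_1\times\mathfrak s_3$ under
\[
\cO_1'\times_X\cW\longrightarrow\cA,\qquad (v',\gamma)\longmapsto tu^\perp(x,M_0v')+\gamma .
\]
This map and $\mathfrak s_1$ are defined over all of $X''$. So we only have to extend $\mathfrak s_3$. The fibres of $\cW$ are vector spaces where $t>0$. By Lemma~\ref{lem:sec}(ii), we may therefore restrict to $\{t=0\}$.

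On $\{t=0\}$, move $Z$ along a segment to $Z_\Pi$. The operators on this segment are normalized and have $\Pi$ in their space $K$. So $u_\Gamma$ stays nonzero on $\cO_2$, by Lemma~\ref{lem:tube}(ii),(iii). After this homotopy, both the marking and the map $v\mapsto u_\Gamma(Z_\Pi,\Pi,v)$ depend on $x$ only through $\Pi$. Hence $\mathfrak s_3$ is the pullback of a rational section of $\Gamma\setminus0$ over the punctured tube $\{0<|N|<\delta\}$ in the Grassmannian. Since $6m-6<6m-3$, that section extends across $\Delta$ by Lemma~\ref{lem:sec}(iii). The pullback of the extension extends $\mathfrak s_3$, and the proof is complete. \qed

\section{The Exact Value of $\BSR(m,4)$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p=p(m)$.

\textbf{Upper bound.}
The cases $m=2,3,5$ are contained in Theorem~\ref{thm:XQ}. For $m=4$ and $m=6$ we have $4p-10m=4$. For $m\ge7$, the inequality $3p\ge8m-1$ gives $4p-10m\ge(2m-4)/3>3$. So in all remaining cases Proposition~\ref{prop:morse} applies with $r=p$.

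Suppose that some SOS form has rank greater than $p$. The sums of $p$ squares form a closed set, and the forms with a positive definite Gram matrix form an open subset of $\cH$ that is dense in the SOS cone. Hence there is a form $P$ with a positive definite Gram matrix and $\sos(P)>p$ that is general in the sense of Lemma~\ref{lem:mild} and Proposition~\ref{prop:morse}.

Let $\cM=\cM(P)$, and let $\partial_1,\partial_2\subset\cM$ be the sets where $q\in\partial D$ and where $\sigma(Z)\in\partial B$. Pull back the generators of $H^9(D,\partial D)$ and $H^d(B,\partial B)$ to classes
\[
\alpha\in H^9(\cM,\partial_1),\qquad \beta\in H^d(\cM,\partial_2).
\]
By Lemma~\ref{lem:family} and the Vietoris--Begle theorem,
\begin{equation}\label{eq:cup}
\alpha\smile\beta\ne0\quad\text{in }H^{9+d}(\cM,\partial_1\cup\partial_2).
\end{equation}
Since $ZG=0$, the space $\cM$ is the union of the compact semialgebraic sets
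\[
\cM_1=\{\rank G\le p\},\qquad \cM_2=\{\rank Z\le4m-p-1\}.
\]

The map $(q,G,Q,Z)\mapsto(G,\ Q/\tr Q,\ (\tr Q)q)$ sends the pair $(\cM_1,\cM_1\cap\partial_1)$ to $(Y,Y_0)$. Its composite with \eqref{eq:qmap} is homotopic to $q$ by rescaling. By Proposition~\ref{prop:morse}, the class $\alpha$ restricts to zero on $(\cM_1,\cM_1\cap\partial_1)$.

On $\cM_2$, let $\widehat Z$ be the normalized operator obtained from $Z$ by congruence with $Z[I]^{-1/2}\otimes I$. Let $\cC$ be the compact semialgebraic set of all these $\widehat Z$. By Lemma~\ref{lem:K}(i),
\[
\dim K(\widehat Z)\ge4m-3(4m-p-1)=3p+3-8m\ge2 .
\]
The elements of $\cC\cap\cH$ are mild by Lemma~\ref{lem:mild}. The segment from $I$ to $Z[I]^{-1/2}$ gives a homotopy between $\sigma(Z)$ and $\sigma(\widehat Z)$ as maps $(\cM_2,\cM_2\cap\partial_2)\to(\cI,\cI\setminus\{0\})$. Choose $\varepsilon>0$ with $|\sigma(\widehat Z)|\ge\varepsilon$ on $\cM_2\cap\partial_2$. By Proposition~\ref{prop:dual}, the class $\beta$ restricts to zero on $(\cM_2,\cM_2\cap\partial_2)$.

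Thus $\alpha$ lifts to $H^9(\cM,\cM_1\cup\partial_1)$ and $\beta$ lifts to $H^d(\cM,\cM_2\cup\partial_2)$. Their product then comes from $H^{9+d}(\cM,\cM)=0$, which contradicts \eqref{eq:cup}. Hence $\BSR(m,4)\le p$.

\textbf{Lower bound.}
The inequality $\BSR(m,4)\ge p$ is part of Theorem~\ref{thm:XQ}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:XQ} and~\ref{thm:main} show that, for four columns and $m\ge2$, the maximum SOS rank is attained by a form with a unique Gram matrix. So a search for extremal forms loses nothing by considering only forms whose coefficients determine all inner products, as in \cite{Chen26}. We do not claim that forms built from $1$-edges and $2$-edges suffice.
\end{remark}

\begin{remark}
Setting $y_4=1$ turns Theorem~\ref{thm:main} into a factorization theorem. Let $F$ be a symmetric $m\times m$ matrix of real polynomials of degree at most two in three variables, with $m\ge2$. If $F=W^TW$ for some real polynomial matrix $W$, then $W$ can be chosen with $\lfloor(8m+1)/3\rfloor$ rows, and no smaller number works for all such $F$. The proof is topological and does not provide an efficient way to compute $W$.
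\end{remark}

\end{document}
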